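# Anonymity Does Not Secure Secure Aggregation: Multi-Round Privacy Leakage under Hidden Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation shows a federated learning server only sums of user updates. A server that knows who contributed to each sum can nevertheless combine many rounds and isolate individuals. The obvious remedy is to hide who took part. We prove that this remedy fails for every way of selecting users. Suppose that $K$ of $N$ users are aggregated per round and that each user drops out with probability $p$. The selection rule may be secret and adaptive, and the server sees only the aggregates. For static, nearly orthonormal updates, a single attack defeats every rule that keeps training going. After $O(N^2)$ rounds, it extracts a combination that is on average as concentrated as a sum of
$$(1+\varepsilon)\frac{\ln (N/K)}{\ln(1/(1-p))}+O_{p,\varepsilon}(1)$$
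updates. The leading term is sharp. The attack does not recover the participation matrix, which can remain unidentifiable forever. It rests instead on a packing theorem for indicator functions in a subspace with small $2\to4$ norm. When the server also sees who is online, we obtain an exact trade-off and a polynomial-time attack, even against secret real weights.

## 1 Introduction

In federated learning (FL), a server trains a model from updates that users compute on their own data. An individual update can reveal those data (Geiping et al. 2020), so secure aggregation discloses only the sum of the updates in each round (Bonawitz et al. 2017).

So et al. (2023) showed that this protection erodes when the participants change between rounds. The aggregates form a linear system whose coefficients are the *participation matrix*, and random selection soon makes the system solvable. Their scheme, Multi-RoundSecAgg, ties users into batches of size $T$ that always participate together. This is expensive, since a batch is available with probability only $(1-p)^T$.

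Their attack needs the participation matrix, and a protocol could withhold it. Users could submit anonymously, and a trusted component could select them in secret. Such secrecy can matter: Example 1 gives a scheme that reveals every update if participation is public, but protects all users forever if it is hidden. Can anonymity and a well-designed selection rule therefore provide strong long-term privacy without noise?

We show that they cannot.

**Contributions.**

1. We define multi-round privacy against a server that sees only the aggregates. The metric counts a reconstruction even if the server cannot name its owner.
2. We give one attack that succeeds against all selection rules and determine its threshold, including the leading constant (Theorem 1). For fixed $p$ and nearly orthonormal updates, perfect anonymity improves on public batching by only a factor $1+o(1)$ as $N/K\to\infty$. If $K=\Theta(N)$, the achievable privacy stays bounded as $N$ grows.
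3. We prove the packing theorem behind the attack (Theorem 2). It limits how many substantially different user sets a private scheme can use, however many participation matrices explain the observations.
4. For a server that also sees who is online, we give an efficient attack and an exact bound that covers secret real weights (Theorem 3).

## 2 Related Work

So et al. (2023) introduced the multi-round problem studied here. They proved that their algebraic privacy notion forces a batch structure and allows at most $\binom{N/T}{K/T}$ user sets when $K\le N/2$. Deer, Ali, and Avestimehr (2022) consider a weaker algebraic notion. Both notions are properties of a known participation matrix. Elkordy et al. (2023) bound the mutual information leaked by aggregates, with bounds that grow with the number of rounds.

The closest work on hidden participation is that of Lam et al. (2021). They recover the matrix experimentally from aggregates and participation counts, and list withholding those counts as a possible defense. Protocols for anonymous submission exist (Mishra, Abidin, and Preneel 2026).

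Without side information, recovering the matrix is a binary factorization or hidden subset sum problem (Slawski, Hein, and Lutsik 2013; Coron and Gini 2020; Kueng and Tropp 2021). Chen et al. (2022) recover a uniformly random matrix of row weight $K$ from its Gram matrix in polynomial time. Yu et al. (2026) apply lattice attacks to decentralized aggregation. The known recovery guarantees need a random matrix or an identifiability condition, and a defender who chooses the matrix can violate both. To our knowledge, no earlier guarantee covers arbitrary hidden selection.

Our proofs borrow several ideas. Linearizing the equation $b^2=b$ is used by Coron and Gini and is related to the Schur independence of Kueng and Tropp. Enclosing a set in a container determined by a few of its points goes back to Kleitman and Winston (1982). The $2\to4$ norm as a measure of sparsity in a subspace appears in Barak et al. (2012). Appendix C uses the randomized Kaczmarz contraction (Strohmer and Vershynin 2009; Chen and Powell 2014).

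## 3 System Model

### 3.1 Basic Federated Learning Model

User $i\in[N]$ holds an update $\boldsymbol x_i\in\mathbb R^d$, the $i$-th row of $\mathbf X$. As in the privacy definition of So et al., the updates are the same in every round.

**Assumption 1.** For a known $\kappa\ge1$ and all $\boldsymbol v\in\mathbb R^N$,
$$\|\boldsymbol v\|^2\le\|\mathbf X^\top\boldsymbol v\|^2\le\kappa\|\boldsymbol v\|^2 .$$

For independent standardized subgaussian entries and $d\gg N$, this holds with high probability after scaling, with $\kappa=1+O(\sqrt{N/d})$ (Vershynin 2018, Theorem 4.6.1).

In each round, every user drops out with probability $p\in(0,1)$. Dropouts are independent of each other, of $\mathbf X$, and of the past, including all secrets. A *scheme* then selects $K$ available users or skips the round. Its choice may depend on the available set, the entire past, secret randomness and $\mathbf X$. A round that is not skipped is *completed*. The characteristic vectors of the selected sets are the rows of the participation matrix $\mathbf P$.

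**Threat Model.** The server is honest but curious. It knows $N$, $K$ and $\kappa$, and observes only
$$\mathbf Y=\mathbf P\mathbf X .$$
It does not know the scheme, the selected users or the available users.

### 3.2 Multi-round Secure Aggregation with Hidden Participation

An *attack* maps $\mathbf Y$ to a random vector $\boldsymbol c$ and reconstructs
$$\mathbf Y^\top\boldsymbol c=\sum_i v_i\boldsymbol x_i,\qquad \boldsymbol v=\mathbf P^\top\boldsymbol c .$$
The *share* of user $i$ is $v_i^2/\|\boldsymbol v\|^2$, taken to be zero if $\boldsymbol v=0$. When $\kappa=1$, it is the squared cosine between the reconstruction and $\boldsymbol x_i$.

**Key Metrics.**

1. **Anonymous Privacy Guarantee.** The *exposure* of user $i$ is its mean squared share,
$$\lambda_i=\mathbb E_{\boldsymbol c}\big[v_i^4/\|\boldsymbol v\|^4\big].$$
A plain sum of $T$ updates has total exposure $\sum_i\lambda_i=1/T$. Shares add up to one, so the total exposure is a lower bound on the expected largest share. A scheme has *anonymous privacy $T$* if every attack, after any number of rounds, has expected total exposure at most $1/T$.

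2. **Completion Rate.** This is the limit superior of the fraction of rounds that are completed. It corresponds to $C/K$, where $C$ is the average aggregation cardinality of So et al.

The critical privacy level will be
$$T^*=\frac{\ln(N/K)}{\ln(1/(1-p))}.$$

### 3.3 Baseline Schemes

**Batch Partitioning.** Multi-RoundSecAgg selects $K/T$ fully available batches of size $T$, where $T$ divides $N$ and $K$. Every attainable $\boldsymbol v$ is constant on batches. All shares are thus at most $1/T$, even if $\mathbf P$ is public.

**Hidden Hyperplanes.** The following scheme depends on anonymity.

**Example 1.** Split the users into blocks of size $m=2^\ell$ and identify each block with $\mathbb F_2^\ell$. A block is usable if it contains a fully available affine hyperplane. Choose $2K/m$ usable blocks uniformly, skipping the round if there are too few. In each chosen block, select a uniformly random available hyperplane.

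The matrix $\mathbf P$ eventually has rank $N$, so a server that knows it recovers every update. Yet for uniformly random orthonormal updates, the scheme has anonymous privacy $m/3$. With $K=N/4$ and $p=\ell/(4m)$, it completes almost all rounds for large $N$, and $m/3\ge \ell\, T^*/17$. Appendix D proves these claims.

Thus an attack on all schemes cannot proceed by identifying $\mathbf P$.

## 4 Proposed Attack

The attack has a parameter $T$ and two components.

**Component 1 (Listing the candidate matrices).** The server lists the set $\mathcal Q(\mathbf Y)$ of all binary matrices $\mathbf Q$ with $N$ columns and row weight $K$ such that
$$\mathbf Q\mathbf Q^\top\preceq\mathbf Y\mathbf Y^\top\preceq\kappa\,\mathbf Q\mathbf Q^\top. \tag{1}$$
By Assumption 1, $\mathbf P$ is a candidate. Every candidate has the same column space as $\mathbf Y$.

**Component 2 (Attacking all candidates at once).** The server picks a unit vector $\boldsymbol c$ in this column space. An imaginary opponent picks a candidate $\mathbf Q$ and a set $E$ of at most $K/T$ users whose exposure will not count. The server's payoff is
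$$\rho(\boldsymbol c;\mathbf Q,E)=\sum_{i\notin E}\frac{(\mathbf Q^\top\boldsymbol c)_i^4}{\|\mathbf Q^\top\boldsymbol c\|^4}.$$
The opponent has finitely many choices, and the payoff is continuous on a compact sphere. The minimax theorem gives
$$\operatorname{val}(\mathbf Y):=\max_\sigma\min_{\mathbf Q,E}\mathbb E_{\boldsymbol c\sim\sigma}\,\rho=\min_\pi\max_{\boldsymbol c}\mathbb E_{(\mathbf Q,E)\sim\pi}\,\rho, \tag{2}$$
where $\sigma$ and $\pi$ are probability distributions. The server samples $\boldsymbol c$ from an optimal $\sigma$. We set the value to zero if no round has been completed.

Since $\mathbf P$ is a candidate, on every run
$$\sum_{i\notin E}\lambda_i\ge\operatorname{val}(\mathbf Y)\quad\text{for every set $E$ of at most $K/T$ users.} \tag{3}$$
The value never decreases as rounds are added. Indeed, deleting the new rows of a candidate gives an old candidate, so the server can keep its old strategy.

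## 5 Theoretical Results

### 5.1 Guarantees of the Attack

**Theorem 1.** *For all $p\in(0,1)$, $\kappa\ge1$ and $\varepsilon\in(0,1]$, there is $T_0=T_0(p,\kappa,\varepsilon)$ with the following property. Let $K\le N$ and*
$$T\ge\max\{T_0,(1+\varepsilon)T^*\}.$$
*For any scheme, let $R_J$ be the number of completed rounds among the first $J$, and let $\mathbf Y_J$ contain their aggregates. Then, for all $J$ and $n$,*
$$\Pr\Big[R_J\ge\tbinom{N+1}{2}+n\ \text{ and }\ \operatorname{val}(\mathbf Y_J)\le\frac1{\kappa^2T}\Big]\le\Pr\Big[\operatorname{Bin}\big(J,(1-p)^{\varepsilon K/3}\big)\ge n\Big].$$

**Corollary 1.**

*(a) A scheme whose completion rate almost surely exceeds $(1-p)^{\varepsilon K/3}$ has anonymous privacy at most $\kappa^2\max\{T_0,(1+\varepsilon)T^*\}$.*

*(b) Batch partitioning with $T\le(1-\varepsilon)T^*$ has anonymous privacy $T$, and its completion rate tends to $1$ as $N/K\to\infty$.*

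Appendix A contains both proofs.

**Remark 1** (Sharp Threshold). As $\kappa\to1$ and $N/K\to\infty$, the two bounds meet at $T^*$. Below this level, public batching completes almost every round. Above it, no anonymous scheme can sustain a completion rate that is more than exponentially small in $K$. By (3), the leakage cannot be confined to $K/T$ sacrificed users.

**Remark 2** (Number of Rounds). Take $J=2N(N+1)$ and suppose $(1-p)^{\varepsilon K/3}\le2^{-8}$. The probability that half the rounds are completed while the value stays at most $1/(\kappa^2T)$ is then at most $2^{-J}$.

**Remark 3** (Other Dropout Models). The proof uses only that, given the past, any $j$ specified users are all available with probability at most $(1-p)^j$. It therefore covers unequal dropout rates $p_i\ge p$.

**Remark 4** (Limitations). The attack is information-theoretic and uses exhaustive search. Our $T_0$ is very large. It cannot be removed: Example 1 shows that it must grow at least as $p^{-1}\ln(1/p)$ along a sequence $p\to0$.

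### 5.2 A Packing Theorem

Suppose the value is small. We place the candidates side by side, weighted by the opponent's optimal $\pi$. Each selected set then becomes an indicator function in a subspace that contains no concentrated function. The next theorem shows that such a subspace has few well-separated indicators, too few to cope with random dropouts.

Let $\Omega$ be a finite set whose points have positive masses. For $S\subseteq\Omega$, write $|S|$ for its mass. Integrals and norms on $\Omega$ refer to this measure.

**Theorem 2.** *For every $\delta\in(0,1)$ there is $T_1(\delta)$ such that the following holds for all real $T\ge T_1(\delta)$ and $0<K\le N$. Let $|\Omega|=N$, and let $E\subseteq\Omega$ satisfy $|E|\le K/\sqrt T$. Let $V\subseteq L^2(\Omega)$ be a subspace such that*
$$\|f\|_\infty\le\|f\|_2\quad\text{and}\quad\int_{\Omega\setminus E}f^4\le\frac{\|f\|_2^4}{T}\qquad\text{for all } f\in V. \tag{4}$$
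*Then every probability distribution $\mu$ on $\mathcal F=\{S:|S|=K,\ 1_S\in V\}$ has a set $S_0$ in its support with*
$$\mu\{S:|S\triangle S_0|\le\delta K\}\ge\exp\Big(-(1+\delta)\frac KT\ln\frac NK-\delta K\Big).$$

The proof is in Appendix B.

**Remark 5** (Family Size). The leading term is that of $\ln\binom{N/T}{K/T}$, the family size of So et al. Here no batch structure is assumed, and the masses may be arbitrarily small. The latter point is essential, because $\pi$ may be spread over exponentially many candidates.

### 5.3 Visible Availability and Secret Weights

Now let the server see who is available. Let the scheme release $\sum_iw_i\boldsymbol x_i$ for arbitrary secret real weights supported on the available users. The *effective cardinality* of a round is $(\sum_iw_i)^2/\|\boldsymbol w\|^2$, or zero if $\boldsymbol w=0$. It equals $K$ for a plain sum of $K$ updates.

Let $H$ be the span of the past aggregates, and let $H_i$ be the span of those from rounds in which user $i$ was unavailable. Let $\mathbf R_i$ be the orthogonal projection of $H$ onto $H\cap H_i^\perp$. The server computes the least eigenvalue $\nu$ of $\sum_i\mathbf R_i$ on $H$ and a unit eigenvector $\boldsymbol z$ for it. With probability $\|\mathbf R_i\boldsymbol z\|^2/\nu$, it names user $i$ and outputs $\mathbf R_i\boldsymbol z$.

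**Theorem 3.** *Let $T>0$. Call a round protected if, just before it, $H=\{0\}$ or the expected share of the named user is at most $1/(\kappa T)$. For every scheme, the protected rounds among the first $J$ have expected total effective cardinality at most*
$$\kappa N(1-p)^TJ+N^3 .$$

The proof is in Appendix C. For $\kappa=1$ and $T$ dividing $N$, aggregating all available batches attains $N(1-p)^T$ per round, so the rate is exact.

## 6 Conclusion

Hiding participation can make the participation matrix unidentifiable, but it does not remove multi-round leakage. Dropouts force a scheme to use many different user sets, and the geometry of their aggregates then suffices to find concentrated combinations. For static, well-conditioned updates, stronger long-term privacy requires more than selection and anonymity, such as added noise or waiting for absent users. It remains open whether Theorem 1 can be achieved in polynomial time, with nearly linearly many rounds, or against real weights.

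---

**Organization.** Appendix A derives Theorem 1 and Corollary 1 from Theorem 2. Appendix B proves Theorem 2, Appendix C proves Theorem 3, and Appendix D analyzes Example 1.

## A Guarantees of the Attack: Proof of Theorem 1

Put $b=\ln(1/(1-p))$. Choose $\delta\in(0,1)$ so small that
$$\frac{(1+\delta)b}{1+\varepsilon}+\delta+\delta\ln\frac e\delta-(1-\delta)b\le-\frac{\varepsilon b}{3}. \tag{5}$$
This is possible because the left side tends to $-\varepsilon b/(1+\varepsilon)$ as $\delta\to0$. Set $T_0=\max\{\kappa,T_1(\delta/\kappa)\}$.

In the first three parts, fix a history with participation vectors $\boldsymbol s_1,\dots,\boldsymbol s_t$, where $t\ge1$, and with $\operatorname{val}(\mathbf Y)\le1/(\kappa^2T)$.

**First Part (Joining the candidates).** Let $\pi$ be optimal in (2). Let $\Omega=\operatorname{supp}(\pi)\times[N]$, and give the point $(\mathbf Q,E,i)$ mass $\kappa\,\pi(\mathbf Q,E)$. Then $|\Omega|=\kappa N$. The set $\bar E=\{(\mathbf Q,E,i):i\in E\}$ has mass at most $\kappa K/T\le\kappa K/\sqrt{\kappa T}$.

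Let $V$ consist of the functions $f_{\boldsymbol c}(\mathbf Q,E,i)=(\mathbf Q^\top\boldsymbol c)_i$ for $\boldsymbol c\in\mathbb R^t$. By (1), every candidate $\mathbf Q'$ satisfies
$$\|\mathbf Q'^\top\boldsymbol c\|^2\le\|\mathbf Y^\top\boldsymbol c\|^2\le\kappa\,\mathbb E_\pi\|\mathbf Q^\top\boldsymbol c\|^2=\|f_{\boldsymbol c}\|_2^2. \tag{6}$$
Hence $\|f_{\boldsymbol c}\|_\infty\le\|f_{\boldsymbol c}\|_2$. The function $f_{\boldsymbol c}$ depends only on the projection of $\boldsymbol c$ onto the column space of $\mathbf Y$. For $f_{\boldsymbol c}\neq0$, (2) and (6) therefore give
$$\int_{\Omega\setminus\bar E}f_{\boldsymbol c}^4=\kappa\,\mathbb E_\pi\big[\rho(\boldsymbol c;\mathbf Q,E)\,\|\mathbf Q^\top\boldsymbol c\|^4\big]\le\frac{\|f_{\boldsymbol c}\|_2^4}{\kappa T}.$$
Thus Theorem 2 applies with parameters $(\kappa N,\kappa K,\kappa T,\delta/\kappa)$.

**Second Part (Sets that are binary in every candidate).** Let $\mathcal C$ be the set of $\boldsymbol s\in\{0,1\}^N$ of weight $K$ such that
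$$\boldsymbol s\boldsymbol s^\top=\sum_{j=1}^tc_j\boldsymbol s_j\boldsymbol s_j^\top\quad\text{for some }\boldsymbol c\in\mathbb R^t .$$
Taking diagonals gives $\boldsymbol s=\mathbf P^\top\boldsymbol c$, and taking traces gives $\sum_jc_j=1$.

Any column of a candidate $\mathbf Q$ has the form $\mathbf P\boldsymbol a$, with $\boldsymbol a^\top\boldsymbol s_j\in\{0,1\}$ for all $j$. The corresponding entry of $\mathbf Q^\top\boldsymbol c$ is $\boldsymbol a^\top\boldsymbol s$, and
$$(\boldsymbol a^\top\boldsymbol s)^2=\sum_jc_j(\boldsymbol a^\top\boldsymbol s_j)^2=\sum_jc_j\,\boldsymbol a^\top\boldsymbol s_j=\boldsymbol a^\top\boldsymbol s .$$
So $\mathbf Q^\top\boldsymbol c$ is binary, and its weight is $K\sum_jc_j=K$. It follows that $f_{\boldsymbol c}$ is the indicator of a set $S(\boldsymbol s)\subseteq\Omega$ of mass $\kappa K$. Applying (6) with $\mathbf Q'=\mathbf P$ gives
$$\|\boldsymbol s-\boldsymbol s'\|^2\le|S(\boldsymbol s)\triangle S(\boldsymbol s')|\qquad(\boldsymbol s,\boldsymbol s'\in\mathcal C). \tag{7}$$

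**Third Part (These sets are rarely available).** Let $\phi$ be the probability that some member of $\mathcal C$ is fully available in the next round, and suppose $\phi>0$. Conditioned on this event, let $\boldsymbol s$ be the lexicographically first available member. Apply Theorem 2 to the law of $S(\boldsymbol s)$. By (7), there is a fixed $\boldsymbol s_*\in\mathcal C$ such that $\|\boldsymbol s-\boldsymbol s_*\|^2\le\delta K$ with conditional probability at least
$$\exp\Big(-(1+\delta)\frac KT\ln\frac NK-\delta K\Big)\ge\exp\Big(-\frac{(1+\delta)bK}{1+\varepsilon}-\delta K\Big).$$
When this happens, at most $\delta K$ users of $\boldsymbol s_*$ have dropped out. The unconditional probability of the latter event is at most
$$\sum_{j\le\delta K}\binom Kj(1-p)^{K-j}\le(e/\delta)^{\delta K}e^{-(1-\delta)bK}.$$
Dividing and using (5), we obtain $\phi\le\phi_0:=(1-p)^{\varepsilon K/3}$.

**Fourth Part (Counting rounds).** Define $\mathcal C$ in the same way before every round. It is initially empty. A completed round whose vector lies outside $\mathcal C$ increases the dimension of the span of the matrices $\boldsymbol s_j\boldsymbol s_j^\top$. There are at most $\binom{N+1}2$ such rounds.

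Let $I_j$ indicate that the value before round $j$ is at most $1/(\kappa^2T)$ and that a member of $\mathcal C$ is available in round $j$. We have shown that $\Pr[I_j=1\mid\text{past}]\le\phi_0$. Hence $\sum_{j\le J}I_j$ is stochastically dominated by $\operatorname{Bin}(J,\phi_0)$. Since the value never decreases, the event in Theorem 1 implies $\sum_{j\le J}I_j\ge n$. ∎

**Proof of Corollary 1.** For (a), take $T=\max\{T_0,(1+\varepsilon)T^*\}$ and a rational $\phi>\phi_0$. By Theorem 1 and the Chernoff bound, the events
$$\{R_J\ge\phi J,\ \operatorname{val}(\mathbf Y_J)\le1/(\kappa^2T)\}$$
have summable probabilities. Almost surely, for every such $\phi$, only finitely many of them occur. By hypothesis, for some such $\phi$ we have $R_J\ge\phi J$ infinitely often. So the value eventually exceeds $1/(\kappa^2T)$ almost surely. Now apply (3) and Fatou's lemma.

For (b), the number of available batches is binomial with mean $(N/T)(1-p)^T\ge(K/T)(N/K)^\varepsilon$. By Chebyshev's inequality, it is at least $K/T$ with probability tending to one. ∎

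## B The Packing Theorem: Proof of Theorem 2

Asymptotic notation refers to $T\to\infty$ with $\delta$ fixed, uniformly in all other data. Applying (4) to $1_S$ gives $K-|E|\le K^2/T$. Hence $K\ge T/2$, and constants are $o(K)$.

We repeatedly replace $\mu$ by its conditioning on an event. The *cost* of doing so is minus the logarithm of the probability of that event, and costs add. We first enclose almost all of every remaining $S$ in one common set, called a container. We then shrink the container and finish with a Gaussian width bound.

For $x\in\Omega$, let $a_x\in V$ satisfy $f(x)=\langle f,a_x\rangle$ for all $f\in V$, and put $k(x,y)=\langle a_x,a_y\rangle$. The orthogonal projection onto $V$ is $\Pi h=\int h(y)a_y\,dy$. By (4), $\|a_x\|_2\le1$, and so
$$|k(x,y)|\le1,\qquad\int k(x,y)^2\,dy\le1,\qquad\int_B\!\int_\Omega k(x,y)^4\,dy\,dx\le\frac{|B|}T+|E| \tag{8}$$
for every $B\subseteq\Omega$. For the last bound, apply (4) to $a_x$ when $y\notin E$, and integrate over $x$ first when $y\in E$. Since $1_S\in V$, we also have
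$$\int_Sk(x,y)\,dy=1\qquad(x\in S\in\mathcal F). \tag{9}$$
Write $k_\gamma=k\cdot1\{|k|<\gamma\}$ for the small entries of the kernel.

### B.1 Two Lemmas

The first lemma captures the points at which small entries contribute noticeably to (9).

**Lemma 1.** *Let $\theta,\gamma,\eta\in(0,1]$, $R\ge1$ and $|B|\le RK$. Define*
$$L_S=\Big\{x\in S:\int_{S\cap B}k_\gamma(x,y)\,dy\ge\eta\Big\}.$$
*For every distribution $\mu$ on $\mathcal F$, there is a set $A$ with $|A|\le24\theta K/\gamma^2$ such that*
$$\mu\big\{S:|L_S\setminus A|\le17Ke^{-\theta\eta/(2\gamma)}\big\}\ge\tfrac12(eR)^{-8\theta K}.$$

*Proof.* Let $\Xi$ be a Poisson process on $B$ of intensity $\theta$, viewed as a list with repetitions. Let $\Xi_S$ be the sublist of points in $S$, and define
$$A(\Xi_S)=\Big\{x:\Big|\sum_{y\in\Xi_S}k(x,y)\Big|\ge\gamma\ \text{ or }\sum_{y\in\Xi_S}k(x,y)^2\ge\gamma^2\Big\}.$$
Fix $S$ and $x\in L_S$. The nonnegative variable $W=\prod_{y\in\Xi_S}\big(1-k_\gamma(x,y)/(2\gamma)\big)$ has mean
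$$\exp\Big(-\frac\theta{2\gamma}\int_{S\cap B}k_\gamma(x,y)\,dy\Big)\le e^{-\theta\eta/(2\gamma)}.$$
If $x\notin A(\Xi_S)$, then $k(x,y)=k_\gamma(x,y)$ for all $y\in\Xi_S$. Since $\ln(1-u)\ge-u-u^2$ for $|u|\le1/2$, we then have $W\ge e^{-3/4}$. Hence $\Pr[x\notin A(\Xi_S)]\le e^{3/4}e^{-\theta\eta/(2\gamma)}$. Moreover,
$$\mathbb E\Big\|\sum_{y\in\Xi_S}a_y\Big\|_2^2=\theta^2\|\Pi1_{S\cap B}\|_2^2+\theta\int_{S\cap B}\|a_y\|_2^2\,dy\le2\theta K .$$
By Markov's inequality, each of the following fails with probability at most $1/8$:
$$\#\Xi\le8\theta RK,\qquad\#\Xi_S\le8\theta K,\qquad\Big\|\sum_{y\in\Xi_S}a_y\Big\|_2^2\le16\theta K,$$
$$|L_S\setminus A(\Xi_S)|\le17Ke^{-\theta\eta/(2\gamma)}.$$
Fix $\Xi$ so that all four hold with $\mu$-probability at least $1/2$. The number of its sublists of length at most $8\theta K$ is at most
$$R^{8\theta K}(1+1/R)^{\#\Xi}\le(eR)^{8\theta K}.$$
Among the $S$ satisfying all four bounds, take the most likely sublist $\Xi_S$, and put $A=A(\Xi_S)$. The second and third bounds, together with (8), give $|A|\le(16+8)\theta K/\gamma^2$. ∎

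The second lemma treats the remaining points. Until the end of Section B.2, use $L_S$ with $B=\Omega$, and set
$$\eta=T^{-1},\quad\alpha=T^{-3},\quad\gamma=T^{-4},\quad\beta=\alpha\gamma^2,\quad r=\lceil\ln T\rceil,\quad\zeta=\beta^{3r},$$
$$T''=(1-3\eta)^5T,\qquad T'=T''(2T)^{-2^{1-r}}=(1-o(1))T .$$
Let $M$ be the integral operator with kernel $k(x,y)^2$, and let $G=M+M^2+\dots+M^r$. We identify operators with their kernels. The kernel $G$ is symmetric, nonnegative and independent of $S$. By (8), $\int G(x,y)\,dy\le r$.

**Lemma 2.** *Let $S\in\mathcal F$ and $x\in S\setminus L_S$, and suppose $(G1_{L_S\cup E})(x)\le2\zeta$. Then there is a function $q\ge0$, supported on $S$, such that*
$$\int q=1,\qquad q\le1/T',\qquad q\le\beta^{-r}G(x,\cdot).$$

*Proof.* By (9),
$$\int_S(k-k_\gamma)(y,z)\,dz\ge1-\eta\qquad(y\in S\setminus L_S). \tag{10}$$
We construct sets $\Gamma_j\subseteq S$ with $|\Gamma_j|\ge1/2$ and $1_{\Gamma_j}\le\beta^{-j}M^j(x,\cdot)$. The set $\Gamma_1=\{y\in S:|k(x,y)|\ge\gamma\}$ qualifies, by (10) and $|k|\le1$. If $|\Gamma_j|\ge T'$ for some $j\le r$, then $q=1_{\Gamma_j}/|\Gamma_j|$ proves the lemma.

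Suppose that $j<r$ and $|\Gamma_j|<T'$. Put $\Gamma=\Gamma_j\setminus(L_S\cup E)$. The removed mass is at most $2\zeta\beta^{-r}\le\eta/2$, so $|\Gamma|\ge(1-\eta)|\Gamma_j|\ge1/4$. Define
$$u(z)=1_S(z)\,\big|\{y\in\Gamma:|k(y,z)|\ge\gamma\}\big|,\qquad\Gamma_{j+1}=\{u\ge\alpha\},\qquad\Delta=\int_{S\setminus\Gamma_{j+1}}u .$$
Since $u\le\gamma^{-2}M1_{\Gamma_j}$, we have
$$1_{\Gamma_{j+1}}\le u/\alpha\le\beta^{-j-1}M^{j+1}(x,\cdot).$$

If $\Delta\ge\eta|\Gamma|$, take $q=u1_{S\setminus\Gamma_{j+1}}/\Delta$. Then $q\le4\alpha/\eta\le1/T'$ and $q\le u/\alpha$, which proves the lemma.

Otherwise, we claim that
$$|\Gamma_{j+1}|^2\ge T''|\Gamma_j|. \tag{11}$$
This is clear if $|\Gamma_{j+1}|>T$. If not, let $f=\Pi1_{\Gamma_{j+1}}$. Splitting $k$ into large and small entries and using (10) gives
$$\int_\Gamma f=\int_\Gamma\!\int_{\Gamma_{j+1}}k\ \ge\ (1-\eta)|\Gamma|-\Delta-\gamma|\Gamma||\Gamma_{j+1}|\ \ge\ (1-3\eta)|\Gamma| .$$
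The set $\Gamma$ avoids $E$, and $\|f\|_2^2\le|\Gamma_{j+1}|$. Jensen's inequality and (4) yield
$$(1-3\eta)^4|\Gamma|\le\int_\Gamma f^4\le|\Gamma_{j+1}|^2/T,$$
which proves (11). In particular, $|\Gamma_{j+1}|\ge1/2$, so the construction continues.

By (11), $\ln(T''/|\Gamma_{j+1}|)\le\frac12\ln(T''/|\Gamma_j|)$, and this logarithm is initially at most $\ln(2T)$. If the construction reaches $j=r$, then $|\Gamma_r|\ge T'$. ∎

### B.2 The First Container

Apply Lemma 1 with $B=\Omega$, $R=N/K$ and $\theta=T^{-2}$, and condition on the resulting event. Now $|A|\le24T^6K$, and every remaining $S$ has $|L_S\setminus A|\le17Ke^{-T/2}$. Since $1/\zeta=e^{O(\ln^2T)}$, the set
$$Z_S=(L_S\setminus A)\cup\{G1_{L_S\setminus A}\ge\zeta\}$$
has mass at most $(1+r/\zeta)\,17Ke^{-T/2}\le K/T$.

We build a list $x_1,\dots,x_n$, starting from the empty list. Given the list, put
$$h=1_{A\cup E}+\sum_{i\le n}G(x_i,\cdot),\qquad B_1=A\cup E\cup\{Gh\ge\zeta\}.$$
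Call the points of $S\setminus(B_1\cup Z_S)$ *free* for $S$. A free point $x$ lies outside $L_S$ and satisfies
$$(G1_{L_S\cup E})(x)\le(G1_{A\cup E})(x)+(G1_{L_S\setminus A})(x)<2\zeta,$$
so Lemma 2 applies to it.

Suppose the free points have mass at least $K/T$ with probability at least $1/2$. Averaging over $\Omega$, some point is free with probability at least $K/(2TN)$. Condition on that point being free, append it to the list, and repeat.

To bound the length of the list, take any remaining $S$. Each $x_l$ was free for $S$ when it was appended. Let $q_l$ be its function from Lemma 2. Since $(Gh)(x_l)<\zeta$ at that time,
$$\sum_{i<l}\int q_iq_l\le\beta^{-2r}\zeta=\beta^r .$$
The Cauchy–Schwarz inequality on $S$ now gives
$$n^2=\Big(\int\sum_lq_l\Big)^2\le K\int\Big(\sum_lq_l\Big)^2\le Kn\Big(\frac1{T'}+2\beta^r\Big).$$
The process therefore stops with $n\le(1+o(1))K/T$. We then condition on the free mass being less than $K/T$, at cost at most $\ln2$. Every remaining $S$ satisfies $|S\setminus B_1|\le2K/T$, and
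$$|B_1|\le|A\cup E|+\frac{r\,(|A\cup E|+nr)}\zeta\le Ke^{O(\ln^2T)}.$$
The total cost so far is at most
$$2\ln2+\frac{8K}{T^2}\ln\frac{eN}K+n\ln\frac{2TN}K\le(1+o(1))\frac KT\ln\frac NK+o(K). \tag{12}$$

### B.3 Shrinking the Container

Suppose that $|B|\le RK$ and that $|S\setminus B|=o(K)$ for all remaining $S$. Let $(\ln T)^{-3}\le\theta=o(1)$, and now take $\gamma=\theta^2$ and $\eta=1/2$. For $x\in S$, (9) gives
$$\int_{S\cap B}k_\gamma(x,y)\,dy\ge1-(\Pi1_{S\setminus B})(x)-\gamma^{-3}\int k(x,y)^4\,dy .$$
The first subtracted term exceeds $1/4$ on a set of mass at most $16|S\setminus B|=o(K)$. By (8), the second exceeds $1/4$ on a subset of $S$ of mass at most $4\gamma^{-3}(K/T+|E|)=o(K)$. Hence $|S\setminus L_S|=o(K)$.

Lemma 1 thus provides a new container of mass at most $24K/\theta^3$, at cost at most $\ln2+8\theta K\ln(eR)$. It misses at most $o(K)+17Ke^{-1/(4\theta)}=o(K)$ of each remaining $S$.

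We apply this step twice. Starting from $B_1$, take $\theta=(\ln T)^{-3}$ with $\ln R=O(\ln^2T)$. Then take $\theta=(\ln T)^{-1/12}$ with $R=24\ln^9T$. Both costs are $o(K)$. The final container satisfies
$$|B|\le24K(\ln T)^{1/4},\qquad|S\setminus B|=o(K)\ \text{ for all remaining }S. \tag{13}$$

### B.4 The Gaussian Width

Let $f_S=\Pi1_{S\cap B}$. By (13), $\|1_S-f_S\|_2=o(\sqrt K)$.

Let $g$ be a standard Gaussian vector in $V$, so that $\mathbb E\,g(x)g(y)=k(x,y)$. With $\tau^2=\frac14\ln T$, define
$$\psi(x)=\frac{\sinh(\tau g(x))}\tau\,e^{-\tau^2k(x,x)/2},\qquad\xi=\int_B\big(g(x)-\psi(x)\big)a_x\,dx .$$
The Gaussian moment generating function gives
$$\mathbb E|\psi(x)|\le\frac1\tau,\qquad\mathbb E\,g(x)\psi(y)=k(x,y),\qquad\mathbb E\,\psi(x)\psi(y)=\frac{\sinh(\tau^2k(x,y))}{\tau^2}.$$
Expanding $\sinh$ and using (8) and (13), we obtain
$$\mathbb E\|\xi\|_2^2=\int_B\!\int_Bk\Big(\frac{\sinh(\tau^2k)}{\tau^2}-k\Big)\le e^{\tau^2}\int_B\!\int_Bk^4\le T^{1/4}\Big(\frac{|B|}T+\frac K{\sqrt T}\Big)=o(K).$$
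Because $\langle1_S,a_x\rangle=1_S(x)$,
$$\langle f_S,g\rangle=\int_{S\cap B}g=\int_{S\cap B}\psi+\langle1_S,\xi\rangle\le\int_B|\psi|+\sqrt K\,\|\xi\|_2 .$$
The right side does not depend on $S$. Therefore
$$w:=\mathbb E\max_S\langle f_S,g\rangle\le|B|/\tau+o(K)=o(K).$$

Sudakov's inequality states that $m$ vectors at pairwise distance at least $\varrho$ have Gaussian width at least $c\varrho\sqrt{\ln m}$, for an absolute constant $c>0$ (Vershynin 2018, Theorem 7.4.1). Take $\varrho=\sqrt{\delta K}/2$. A maximal $\varrho$-separated subset of the remaining $f_S$ has at most $e^{w^2/(c\varrho)^2}=e^{o(K)}$ members, and every remaining $f_S$ is within $\varrho$ of one of them.

Hence, for some remaining $S_0$, the event $\|f_S-f_{S_0}\|_2\le\varrho$ has cost $o(K)$. On this event,
$$|S\triangle S_0|^{1/2}\le\varrho+o(\sqrt K)\le\sqrt{\delta K}.$$
Adding these $o(K)$ costs to (12) gives at most $(1+\delta)\frac KT\ln\frac NK+\delta K$ for large $T$. ∎

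## C Secret Weights: Proof of Theorem 3

**First Part (Share of the named user).** Write $\boldsymbol z=\sum_ju_j\boldsymbol x_j$. Assumption 1 gives $\|\boldsymbol u\|^2\ge1/\kappa$. No vector in $H_i$ involves $\boldsymbol x_i$, so the coefficient of $\boldsymbol x_i$ in $\mathbf R_i\boldsymbol z$ is still $u_i$. In particular, $\mathbf R_i\boldsymbol z\neq0$ whenever $u_i\ne0$, and $\nu>0$. The coefficient vector of $\mathbf R_i\boldsymbol z$ has norm at most $\|\mathbf R_i\boldsymbol z\|$. The expected share is therefore at least
$$\sum_{i:u_i\neq0}\frac{\|\mathbf R_i\boldsymbol z\|^2}\nu\cdot\frac{u_i^2}{\|\mathbf R_i\boldsymbol z\|^2}\ge\frac1{\kappa\nu}.$$
So $\sum_i\mathbf R_i\succeq T\,\mathbf I$ on $H$ before every protected round.

**Second Part (Effective cardinality).** Fix the history before a protected round. Let $\boldsymbol b\in H$ satisfy $\langle\boldsymbol b,\mathbf X^\top\boldsymbol w\rangle=\sum_iw_i$ whenever $\mathbf X^\top\boldsymbol w\in H$. By Assumption 1, $\|\boldsymbol b\|^2\le N$.

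Give each user an independent Poisson clock of rate one, and run the clocks until time $t_*=\ln(1/(1-p))$. The set $D$ of users whose clocks ring has the law of the dropout set. Start from $\boldsymbol b_0=\boldsymbol b$ and apply $\mathbf I-\mathbf R_i$ whenever clock $i$ rings. Then
$$\frac d{dt}\mathbb E\|\boldsymbol b_t\|^2=-\mathbb E\sum_i\|\mathbf R_i\boldsymbol b_t\|^2\le-T\,\mathbb E\|\boldsymbol b_t\|^2 .$$
Let $\Pi_D$ be the projection onto $H_D=H\cap\bigcap_{i\in D}H_i$. Every jump is orthogonal to $H_D$, so $\Pi_D\boldsymbol b=\Pi_D\boldsymbol b_{t_*}$. Hence $\mathbb E\|\Pi_D\boldsymbol b\|^2\le N(1-p)^T$.

If the new aggregate lies in $H_D$, then
$$\Big(\sum_iw_i\Big)^2\le\|\Pi_D\boldsymbol b\|^2\,\|\mathbf X^\top\boldsymbol w\|^2\le\kappa\|\Pi_D\boldsymbol b\|^2\|\boldsymbol w\|^2 .$$
Such protected rounds contribute at most $\kappa N(1-p)^TJ$ in expectation. Every round whose aggregate lies outside $H_D$ increases $\dim H+\sum_i\dim H_i$, which never exceeds $N^2$. Each of these rounds has effective cardinality at most $N$. ∎

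## D Analysis of Example 1

The affine group of each block preserves the dropout law and acts transitively on the hyperplanes of that block. Given the chosen blocks, the selected hyperplanes are therefore independent and uniform. Their indicators are $(1\pm\chi)/2$, where $\chi$ ranges over the nontrivial characters of $\mathbb F_2^\ell$. These span $\mathbb R^m$, so $\mathbf P$ eventually has rank $N$ almost surely.

Let $\mathbf O$ be the orthogonal map that multiplies each nontrivial character of each block by an independent uniform sign, and fixes the constants on each block. It exchanges some hyperplanes with their complements. Thus $(\mathbf P\mathbf O,\mathbf O^\top\mathbf X)$ has the same law as $(\mathbf P,\mathbf X)$ and produces the same $\mathbf Y$. For any attack, $\boldsymbol v$ and $\mathbf O^\top\boldsymbol v$ therefore have the same law.

Let $\boldsymbol v^{(j)}$ be the restriction of $\boldsymbol v$ to block $j$. Each coordinate of $\mathbf O^\top\boldsymbol v$ in this block is a constant plus a sum of independent signed terms, with squared coefficients adding up to $\|\boldsymbol v^{(j)}\|^2/m$. Its fourth moment is at most $3\|\boldsymbol v^{(j)}\|^4/m^2$. Hence
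$$\mathbb E_{\mathbf O}\sum_i(\mathbf O^\top\boldsymbol v)_i^4\le\frac3m\sum_j\|\boldsymbol v^{(j)}\|^4\le\frac3m\|\boldsymbol v\|^4,$$
which proves anonymous privacy $m/3$.

Finally, any set of at most $\ell$ points in $\mathbb F_2^\ell$ lies in an affine hyperplane, whose complement is also a hyperplane. A block with at most $\ell$ dropouts is thus usable. For $p=\ell/(4m)$, this has probability at least $3/4$ by Markov's inequality. When $K=N/4$, only half the blocks are needed, so a round is completed with probability tending to one as $N\to\infty$. Moreover, $T^*\le(\ln4)/p=4m\ln4/\ell$, which gives $m/3\ge\ell\,T^*/17$. ∎
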